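# THE RANGE OF BIN WIDTHS FOR ASYMPTOTIC NORMALITY OF THE $L_1$-ERROR OF THE HISTOGRAM

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $f_n$ be the histogram estimate of a density $f$ on $\mathbb R^d$, with bin width $h\to0$ and $nh^d\to\infty$. We study when the standardized error $\|f_n-f\|_1$ is asymptotically normal. If $nh^{d+2}$ is bounded, differentiability of $f$ on a set of positive probability suffices. If $d\ge2$ and $f$ is bounded with a nondegenerate mode, normality holds for all widths. In dimension one it does not. For smooth densities with finitely many critical points, of largest order $m$, and under a tail condition, normality holds exactly when $nh^{2m+1}$ has no finite positive limit point; at the exceptional widths we identify the non-Gaussian limits. We also characterize the widths for which normality holds throughout each of four classes of univariate densities.

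*AMS subject classifications:* Primary 62G07, Secondary 60F05, 62G20.

*Key words:* Histogram estimate, $L_1$ error, central limit theorem, oversmoothing, non-Gaussian limit.

## I. INTRODUCTION

The $L_1$ error of a histogram is known to be asymptotically normal when the density is smooth and the bin width balances bias against variation. This paper asks how far that statement extends, to rougher densities and to wider bins, and where it becomes false.

Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$, with density $f$ and law $\mu$. Let $\mathscr P_n$ be a grid of half-open cubes of side $h=h_n$, whose origin may depend on $n$. If $N_A$ of the first $n$ observations fall in $A\in\mathscr P_n$, the histogram is $f_n=N_A/(nh^d)$ on $A$. Throughout we assume the consistency conditions
$$h\to0,\qquad nh^d\to\infty .$$
Write $\|\cdot\|$ for the $L_1$ norm and put
$$J_n=\|f_n-f\|,\qquad T_n=\frac{J_n-\mathrm EJ_n}{\sqrt{\operatorname{Var}J_n}} .$$
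We say that *the CLT holds* if $T_n$ is defined for large $n$ and converges in law to $\mathcal N(0,1)$.

Beirlant, Györfi and Lugosi (1994) proved asymptotic normality of the variation term $\|f_n-\mathrm Ef_n\|$. Beirlant and Mason (1995) and Giné, Mason and Zaitsev (2003) treated other norms and kernel estimates, again without the bias. Csörgő and Horváth (1988) and Horváth (1991) included the bias of the kernel estimate under regularity conditions. The closest result to ours is that of Berlinet, Devroye and Györfi (1995): if $d=1$, $f$ is continuously differentiable and $h=cn^{-1/3}$, then $\sqrt n(J_n-\mathrm EJ_n)$ is asymptotically normal with an explicit variance. The multivariate histogram was taken up by Beirlant and Györfi (1998); see also the survey of Berlinet (1999).

The variable $J_n$ is a sum of functions of multinomial counts. Such sums are asymptotically normal under conditions of Lyapunov type (Holst 1972, Morris 1975, Mirakhmedov 2026). The difficulty is to decide when $J_n$ meets them. Once the bias dominates, $n\operatorname{Var}J_n$ may tend to zero, and the remaining fluctuation may come from a few cells.

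Theorem 1 below contains the theorem of Berlinet, Devroye and Györfi and removes its continuity assumptions. We claim no novelty for its smooth case. Theorems 2–4 reach into the range $nh^{d+2}\to\infty$, where we know of no earlier limit theorem for $J_n$ covering these densities. They show, for example, that for the univariate normal density the CLT fails at $h=cn^{-1/5}$ but holds for widths of smaller or larger order, and that for the multivariate normal density it never fails.

## II. MAIN RESULTS

Call $f$ *differentiable in the mean* at $x$ if there is a vector $\nabla f(x)$ with
$$r^{-d}\int_{|y|\le r}|f(x+y)-f(x)-\nabla f(x)\cdot y|\,dy=o(r)\qquad(r\downarrow0).$$
This holds wherever $f$ is differentiable. It holds almost everywhere if $f$ is locally of bounded variation (Evans and Gariepy 1992, Section 6.1).

Let $Z$ be standard normal and $U$ uniform on $[-\frac12,\frac12]^d$. For $w\in\mathbb R^d$ introduce
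$$\Psi_w(z)=\mathrm E|z-w\cdot U|,\qquad V_d(w)=\operatorname{Var}\Psi_w(Z)>0 .$$

**Theorem 1.** *Let $d\ge1$ and $nh^{d+2}=O(1)$.*

(a) *If $f$ is differentiable in the mean on a set of positive $\mu$-measure, then the CLT holds and $\liminf n\operatorname{Var}J_n>0$.*

(b) *If $f$ is differentiable in the mean $\mu$-almost everywhere and $nh^{d+2}\to\gamma\in[0,\infty)$, then*
$$n\operatorname{Var}J_n\to\int V_d\big(\sqrt{\gamma/f}\,\nabla f\big)\,f .$$

For $d=1$ and $\gamma=c^3$ this is the variance found by Berlinet, Devroye and Györfi. In higher dimension, a local condition at one point removes every restriction on the width.

**Theorem 2.** *Let $d\ge2$ and let $f$ be bounded. Suppose that at some point $x_0$ with $f(x_0)>0$,*
$$f(x_0+y)=f(x_0)+Q(y)+o(|y|^2),$$
*where $Q$ is a definite quadratic form. Then the CLT holds for every sequence of widths with $h\to0$ and $nh^d\to\infty$.*

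The analogue for $d=1$ is false. To describe what happens, we use the following condition.

**(H)** The density $f$ is continuous on $\mathbb R$, the set $I=\{f>0\}$ is an interval, and $f\in C^m(I)$. The derivative $f'$ has finitely many zeros $x_1,\dots,x_L$ in $I$. Their orders $k_l=\min\{k\ge2:f^{(k)}(x_l)\ne0\}$ have maximum $m$. For some compact interval $K\subset I$,
$$\int_{I\setminus K}\Big(f\,\frac{|f''|}{|f'|}+\frac{f^{3/2}}{|f'|}\Big)<\infty .$$

Condition (H) holds with $m=2$ for the normal and logistic densities, for gamma and beta densities with shape parameters above one, and for Student densities with more than three degrees of freedom.

**Theorem 3.** *Let $d=1$ and assume* (H). *The CLT holds if and only if the sequence $nh^{2m+1}$ has no limit point in $(0,\infty)$. Moreover:*

(a) *If $nh^3\to\infty$ and $nh^{2m+1}\to0$, then $n\operatorname{Var}J_n\sim\kappa\,(nh^3)^{-1/(2m-2)}$, where*
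$$\kappa=\sum_{l:\,k_l=m}f(x_l)\int_{\mathbb R}V_1\Big(\frac{f^{(m)}(x_l)\,u^{m-1}}{(m-1)!\,\sqrt{f(x_l)}}\Big)du\in(0,\infty).$$

(b) *Let $nh^{2m+1}\to\gamma\in(0,\infty]$. Suppose that the distance from each $x_l$ to the left end of its cell, divided by $h$, tends to a limit $\theta_l$. Then*
$$\sqrt{n/h}\,(J_n-\mathrm EJ_n)\xrightarrow{\ \mathscr L\ }W,\qquad (n/h)\operatorname{Var}J_n\to\operatorname{Var}W\in(0,\infty),$$
*with $W$ defined below. The law of $W$ is normal if and only if $\gamma=\infty$.*

To define $W$, let $U_0$ be uniform on $[0,1]$ and put, for $i\in\mathbb Z$,
$$R_{li}=(i-\theta_l+U_0)^{k_l}-\mathrm E(i-\theta_l+U_0)^{k_l},\qquad 
\beta_l=\lim_n\frac{\sqrt{nh^{2k_l+1}}\,f^{(k_l)}(x_l)}{k_l!\sqrt{f(x_l)}},$$
$$G_{li}(z)=\int_0^z\big(2\mathrm P\{\beta_lR_{li}\le y\}-1\big)\,dy .$$
Here $\beta_l=\pm\infty$ is allowed, and then $G_{li}$ is linear. With independent standard normal variables $Z_{li}$,
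$$W=\sum_{l=1}^L\sqrt{f(x_l)}\sum_{i\in\mathbb Z}\big(G_{li}(Z_{li})-\mathrm EG_{li}(Z_{li})\big).$$

The last theorem gives the exact range of widths for four classes of densities.

**Theorem 4.** *Let $d=1$ and fix the sequence of grids, with $h\to0$ and $nh\to\infty$.*

(a) *The CLT holds for every bounded density if and only if $nh=O(\log n)$.*

(b) *Let $0<\nu\le1$. The CLT holds for every density that vanishes off $[0,1]$ and is Hölder of order $\nu$ on $[0,1]$ if and only if $nh^{1+3\nu}\to0$.*

(c) *The CLT holds for every density on $\mathbb R$ with a Lipschitz derivative if and only if $nh^5\to0$.*

(d) *The CLT holds for every continuously differentiable density on $\mathbb R$ if and only if $nh^3=O(1)$. The same is true for infinitely differentiable densities.*

Part (d) settles the range of widths under the hypothesis of Berlinet, Devroye and Györfi. Its condition is stricter than that of (b) with $\nu=1$ because smooth densities on $\mathbb R$ may be unbounded. The condition in (b) is in fact sufficient for every bounded density that is positive and Hölder of order $\nu$ on one interval. It covers the usual choice $h\asymp n^{-1/(1+2\nu)}$.

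## III. LEMMAS AND PROOFS

The letters $c,C$ denote positive constants, which are absolute in the lemmas unless marked otherwise. Cells of probability zero are ignored.

For a cell $A$, put $p_A=\mu(A)$ and $\lambda_A=np_A$. Let $Y_A$ be the value of $nh^df$ at a uniformly distributed point of $A$, so that $\mathrm EY_A=\lambda_A$. Then
$$nJ_n=\sum_A\varphi_A(N_A),\qquad \varphi_A(t)=\mathrm E|t-Y_A| .$$
The function $\varphi_A$ is convex and 1-Lipschitz, with right derivative $2\mathrm P\{Y_A\le t\}-1$.

Let $\Pi_A$ be independent Poisson$(\lambda_A)$ variables. Define
$$v_A=\operatorname{Var}\varphi_A(\Pi_A),\quad a_A=\frac{\operatorname{Cov}(\varphi_A(\Pi_A),\Pi_A)}{\lambda_A},\quad r_A=v_A-\lambda_Aa_A^2,\quad \bar a=\sum_Ap_Aa_A,$$
$$g_A(k)=\varphi_A(k)-\mathrm E\varphi_A(\Pi_A)-\bar a(k-\lambda_A),\qquad s^2=\sum_A\mathrm Eg_A(\Pi_A)^2 .$$
Thus $r_A$ is the variance left after the best linear approximation of $\varphi_A(\Pi_A)$. We have
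$$\lambda_Aa_A^2\le v_A\le \mathrm E\big(\varphi_A(\Pi_A)-\varphi_A(\lambda_A)\big)^2\le\lambda_A,\qquad |\bar a|\le1, \tag{1}$$
$$\sum_Ar_A\le s^2=\sum_Av_A-n\bar a^2,\qquad \sum_A\operatorname{Cov}(g_A(\Pi_A),\Pi_A)=0. \tag{2}$$
Finally, put $p^*=\max p_A$ and $\Lambda=np^*$. For a fixed density $p^*\to0$, and for a bounded one $\Lambda=O(nh^d)$. The subscript $A$ is dropped when only one cell is involved.

The first lemma is a Cheeger-type inequality for the Poisson law.

**Lemma 1.** *If $\Pi$ is Poisson$(\lambda)$, $|g(k+1)-g(k)|\le2$ for all $k$, and $\mathrm Eg(\Pi)=0$, then $\mathrm Eg(\Pi)^4\le C(1+\lambda)\mathrm Eg(\Pi)^2$.*

*Proof.* Let $\pi_k=\mathrm P\{\Pi=k\}$, and let $k_0=\lfloor\lambda\rfloor$ be the mode, so that $1/\pi_{k_0}\le C\sqrt{1+\lambda}$. The ratio $\mathrm P\{\Pi\ge k\}/\pi_k$ decreases in $k$, and $\mathrm P\{\Pi\le k\}/\pi_k$ increases. Telescoping from $k_0$ therefore gives, for any function $u$,
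$$\mathrm E|u(\Pi)-u(k_0)|\le\pi_{k_0}^{-1}\sum_k|u(k+1)-u(k)|\min(\pi_k,\pi_{k+1}).$$
Take $u=|g|^q$ with $q=3,4$. A median of $u(\Pi)$ minimizes the mean absolute deviation, and it is at most $(2\mathrm Eg^2)^{q/2}$ by Markov's inequality. Hence
$$\mathrm E|g|^q\le(2\mathrm Eg^2)^{q/2}+C\sqrt{1+\lambda}\;\mathrm E|g|^{q-1}.$$
Since $\mathrm Eg^2\le4\lambda$, the two cases together prove the lemma. ∎

Next we pass from Poisson to multinomial counts. The method is the inversion formula of Bartlett (1938), used in the papers cited above, together with a likelihood ratio bound like that of Giné, Mason and Zaitsev (2003). We give the proof because we need non-Gaussian limits.

**Lemma 2.** *Let $f$ be allowed to depend on $n$. Suppose that $p^*\to0$ and $1+\Lambda=O(s^2)$. Then $\operatorname{Var}(nJ_n)\sim s^2$, and along every subsequence $T_n$ has the same limit laws as*
$$S_n=s^{-1}\sum_Ag_A(\Pi_A).$$
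*If $1+\Lambda=o(s^2)$, the CLT holds.*

*Proof.* Put $\xi_A=g_A(\Pi_A)/s$, $\sigma_A^2=\mathrm E\xi_A^2$, $\zeta_A=(\Pi_A-\lambda_A)/\sqrt n$ and $P=\sum\Pi_A$. Given $P=n$, the variable $S_n$ has the law of
$$S_n^*=s^{-1}\Big(nJ_n-\sum_A\mathrm E\varphi_A(\Pi_A)\Big).$$
Let $\Phi(t,u)=\prod_A\mathrm Ee^{it\xi_A+iu\zeta_A}$. Fourier inversion and Stirling's formula give
$$\mathrm Ee^{itS_n^*}=\frac{1+o(1)}{\sqrt{2\pi}}\int_{|u|\le\pi\sqrt n}\Phi(t,u)\,du. \tag{3}$$

*The integrand.* Fix $t$ and $u$; constants in this step may depend on them. Let
$$z_A=\mathrm Ee^{it\xi_A}\,\mathrm Ee^{iu\zeta_A},\qquad \delta_A=\mathrm Ee^{it\xi_A+iu\zeta_A}-z_A .$$
Then $|\delta_A|\le C\sigma_A\sqrt{p_A}$. For $0\le\theta\le1$ we also have $|z_A+\theta\delta_A|\le1$ and $|1-z_A-\theta\delta_A|\le C(\sigma_A+\sqrt{p_A})$. Differentiating $\prod(z_A+\theta\delta_A)$ in $\theta$, first for finite products, yields
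$$\Big|\Phi(t,u)-\prod z_A\Big|\le\Big|\sum\delta_A\Big|+C\sum\sigma_A\sqrt{p_A}\,(\sigma_A+\sqrt{p_A})\le\Big|\sum\delta_A\Big|+C\sqrt{p^*}.$$
By Taylor's formula, for $0<\varepsilon<1$,
$$\begin{aligned}|\delta_A+tu\,\mathrm E\xi_A\zeta_A|&\le C\big(\sigma_A^2p_A+\mathrm E|\xi_A|\zeta_A^2+\mathrm E|\zeta_A|\min(|\xi_A|,\xi_A^2)\big)\\&\le C\big((p^*+\varepsilon)\sigma_A^2+\varepsilon^{-1}\mathrm E|\xi_A|\zeta_A^2\big).\end{aligned}$$
Now $\sum\mathrm E\xi_A\zeta_A=0$ by (2), and
$$\sum\mathrm E|\xi_A|\zeta_A^2\le\Big(\sum\mathrm E\zeta_A^4\Big)^{1/2}\le(3p^*+1/n)^{1/2}.$$
Thus $\sum\delta_A\to0$, and $\Phi(t,u)-\mathrm Ee^{itS_n}e^{-u^2/2}\to0$.

*The tails of the integral.* Since $p^*\to0$, the cells can be split into three groups, each of probability between $1/4$ and $1/2$. Factor $\Phi=\Phi_1\Phi_2\Phi_3$ accordingly, and let $P_j$ be the Poisson total of group $j$. Parseval's identity gives
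$$\int_{|u|\le\pi\sqrt n}|\Phi_j|^2du\le2\pi\sqrt n\max_k\mathrm P\{P_j=k\}\le C.$$
Symmetrize, and use $1-\cos(x+y)\ge\frac12(1-\cos y)-\frac12x^2$. For $|u|\le\pi\sqrt n$ this gives
$$|\mathrm Ee^{it\xi_A+iu\zeta_A}|^2\le1+t^2\sigma_A^2-\tfrac12\big(1-e^{-4p_Au^2/\pi^2}\big)\le1+t^2\sigma_A^2-cp_A\min(u^2,1/p^*).$$
So $|\Phi_3|^2\le\exp(t^2-c\min(u^2,1/p^*))$. By the Cauchy–Schwarz inequality for $\Phi_1\Phi_2$, the range $|u|>M$ contributes at most $C\exp(t^2/2-c\min(M^2,1/p^*))$ to (3). Therefore $\mathrm Ee^{itS_n^*}-\mathrm Ee^{itS_n}\to0$.

*Moments.* Lemma 1 gives $\sum\mathrm E\xi_A^4\le C(1+\Lambda)/s^2$. Hence $S_n$ and its parts over the three groups have bounded fourth moments. The multinomial counts in group $j$ have likelihood ratio at most
$$\frac{\max_k\mathrm P\{P-P_j=k\}}{\mathrm P\{P=n\}}\le C$$
with respect to the Poisson counts. So $S_n^*$ also has bounded fourth moments. It follows that $\mathrm ES_n^*\to0$ and $\operatorname{Var}S_n^*\to1$, which proves the first two assertions. If $1+\Lambda=o(s^2)$, then $\sum\mathrm E\xi_A^4\to0$ and Lyapunov's theorem applies to $S_n$. ∎

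**Lemma 3.** *Consider a sequence of cells with $\lambda\to\infty$ and $\mathrm P\{Y\le\lambda+z\sqrt\lambda\}\to F(z)$ for almost every $z$, where $F$ need not be a proper distribution function. Put $G(z)=\int_0^z(2F-1)$. Then*
$$\lambda^{-1/2}\big(\Pi-\lambda,\ \varphi(\Pi)-\varphi(\lambda)\big)\xrightarrow{\ \mathscr L\ }(Z,G(Z)),$$
*with convergence of first and second moments. In particular, $v/\lambda\to\operatorname{Var}G(Z)$ and $a\to\mathrm EZG(Z)$.*

*Proof.* The functions $(\varphi(\lambda+z\sqrt\lambda)-\varphi(\lambda))/\sqrt\lambda$ are bounded in modulus by $|z|$ and converge to $G$ locally uniformly. The variables $(\Pi-\lambda)/\sqrt\lambda$ are asymptotically standard normal, with uniformly integrable squares. ∎

The next two lemmas bound the contribution of one cell from below and from above.

**Lemma 4.** *If $1\le t\le\sqrt\lambda/4$, then*
$$r\ge c\lambda e^{-Ct^2}\,\mathrm P\{|Y-\lambda|\le t\sqrt\lambda\}^2 .$$

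*Proof.* The Charlier polynomial $q=\Pi(\Pi-1)-2\lambda\Pi+\lambda^2$ is orthogonal to $1$ and $\Pi$, and $\mathrm Eq^2=2\lambda^2$. Moreover,
$$\mathrm E\{q\varphi(\Pi)\}=\lambda^2\,\mathrm E\{\varphi(\Pi+2)-2\varphi(\Pi+1)+\varphi(\Pi)\}=2\lambda^2\,\mathrm E\sum_{k\ge0}\pi_k(1-|Y-k-1|)^+ .$$
On the event $|Y-\lambda|\le t\sqrt\lambda$, the weights $(1-|Y-k-1|)^+$ sum to one. They vanish unless $|k-\lambda|\le t\sqrt\lambda+2$, and for such $k$ Stirling's formula gives $\pi_k\ge c\lambda^{-1/2}e^{-Ct^2}$. Now use $r\ge(\mathrm Eq\varphi(\Pi))^2/\mathrm Eq^2$. ∎

Let $d=1$. If $f$ is $C^2$ with $f'\ne0$ on the closure of $A$, put
$$D=\inf_A|f'|,\qquad\omega=\int_A\frac{|f''|}{|f'|},\qquad B_A=\lambda\min\Big\{1,\ \omega^2+\frac{\lambda+1}{(nh^2D)^2}\Big\}.$$
For all other cells put $B_A=\lambda$.

**Lemma 5.** $v_A\le CB_A$.

*Proof.* By (1), only cells of the first kind with $\omega\le1$ need attention. On such a cell $D\le|f'|\le De^\omega$. The variable $Y$ has a density bounded by $1/(nh^2D)$, and its median $y_0$ is the value of $nhf$ at the centre of $A$. Expanding $f$ about the centre gives
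$$|\lambda-y_0|\le nh^2D(e^\omega-1)\le2nh^2D\omega .$$
Since $|\varphi'(t)|\le2|t-y_0|/(nh^2D)$, we obtain
$$|\varphi(\Pi)-\varphi(\lambda)|\le\frac{(\Pi-\lambda)^2}{nh^2D}+4\omega|\Pi-\lambda| .$$
The result follows from (1) and $\mathrm E(\Pi-\lambda)^4=3\lambda^2+\lambda$. ∎

**Lemma 6.** *Assume* (H) *and $nh^3\to\infty$. Put*
$$\ell=\max\{h,(nh^3)^{-1/(2m-2)}\},\qquad\tau=\limsup\frac1{nh^3\ell^{2m-2}}\in[0,1].$$
*For $M\ge1$, call a cell far if it lies at distance at least $M\ell$ from every $x_l$. There is a constant $C_f$, depending on $f$, such that*
$$\limsup\frac1{n\ell}\sum_{A\ \mathrm{far}}B_A\le\frac8M\sum_lf(x_l)(k_l^2+C_f\tau).$$

Note that $\ell\to0$. If $nh^{2m+1}\to\infty$, then eventually $\ell=h$, and $\tau=0$.

*Proof.* Choose $\rho>0$ so that, for $0<|x-x_l|\le2\rho$,
$$\tfrac12f(x_l)\le f(x)\le2f(x_l),\qquad\frac{|f''(x)|}{|f'(x)|}\le\frac{k_l}{|x-x_l|},\qquad|f'(x)|\ge c_f|x-x_l|^{m-1}.$$
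A cell at distance $\delta\in[M\ell,\rho]$ from $x_l$ then satisfies
$$B_A\le2nhf(x_l)\Big(k_l^2+\frac{C_f}{nh^3\ell^{2m-2}}\Big)\frac{\ell^2}{\delta^2}.$$
The sum of $h/\delta^2$ over these cells is at most $4/(M\ell)$. This accounts for the stated bound, and it remains to show that the other cells contribute $o(n\ell)$.

Enlarge $K$ to contain these neighbourhoods of the $x_l$. Consider the cells that meet $K$ and lie at distance more than $\rho$ from every $x_l$. For them $\omega=O(h)$, $D$ is bounded below, and $\lambda\asymp nh$. They contribute $O(nh^2+n/(nh^3))=O(n\ell^2)$.

On each component of $T=I\setminus K$, the function $f$ is monotone and tends to zero at the outer end. The cells whose closure contains an endpoint of $I$ contribute $o(nh)$. For any other cell in $T$, put $\lambda^-=nh\inf_Af$. There are four cases.

1. If $\lambda>2\lambda^-$, then $B_A\le2(\lambda-\lambda^-)\le2nh\int_A|f'|$.
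2. If $\lambda\le2\lambda^-$ and $\lambda<1$, then $B_A\le\sqrt\lambda\le\sqrt{2n/h}\int_A\sqrt f$.
3. If $\lambda\le2\lambda^-$ and $\omega>1$, then $B_A\le2\lambda^-\omega\le2nh\int_Af|f''|/|f'|$.
4. Otherwise $|f'|\le eD$ on $A$. Using $\min(1,x+y)\le x+\sqrt y$, we get
$$B_A\le2\lambda^-\omega+\frac{4(\lambda^-)^{3/2}}{nh^2D}\le2nh\int_Af\frac{|f''|}{|f'|}+\frac{Cn}{\sqrt{nh^3}}\int_A\frac{f^{3/2}}{|f'|}.$$

Both $h$ and $(nh^3)^{-1/2}$ are at most $\ell$ for large $n$. So these cells contribute at most
$$Cn\ell\int_T\Big(|f'|+\sqrt f+f\frac{|f''|}{|f'|}+\frac{f^{3/2}}{|f'|}\Big).$$
The integral is finite by (H), the monotonicity of $f$, and the inequality
$$\Big(\int_T\sqrt f\Big)^2\le\int_T\frac{f^{3/2}}{|f'|}\,\int_T\frac{|f'|}{\sqrt f}.$$
It tends to zero as $K\uparrow I$. ∎

Two further lemmas serve to construct counterexamples. We use the theorem of Cramér (1936): if a sum of two independent variables is normal, then both are normal, possibly degenerate. Let $\Delta_n(f)$ be the Lévy distance between the law of $T_n$ and $\mathcal N(0,1)$.

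**Lemma 7.** *For every $K_0\ge1$ there is $\eta>0$ with the following property. Suppose that $p^*\le\eta$ and that some cell $A$ satisfies*
$$\lambda_A\ge1/\eta,\qquad\mathrm E|Y_A-\lambda_A|\le\eta\sqrt{\lambda_A},\qquad\max\Big\{\Lambda,\sum_{A'}v_{A'}\Big\}\le K_0\lambda_A .$$
*Then $\operatorname{Var}J_n>0$ and $\Delta_n(f)>\eta$.*

*Proof.* Otherwise take a sequence of counterexamples with $\eta\to0$. Lemma 3 applies to $A$ with $G(z)=|z|$, so $r_A/\lambda_A\to1-2/\pi$. By (2), $s^2\asymp\lambda_A\asymp\Lambda\to\infty$. Lemma 2 shows that $\operatorname{Var}J_n>0$ eventually. Hence $\Delta_n\to0$, and $S_n$ is asymptotically standard normal.

Along a subsequence, $g_A(\Pi_A)/s$ converges in law to $b(|Z|-\mathrm E|Z|-aZ)$ with $b>0$ and $|a|\le1$, and the independent remainder of $S_n$ converges too. The first limit is nonconstant and bounded below, which contradicts Cramér's theorem. ∎

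**Lemma 8.** *Let $\mathscr G$ be a nonempty set of densities and let $\eta>0$. Suppose that for all $g\in\mathscr G$, $\varepsilon>0$ and $n_0$, there are $n\ge n_0$ and $\tilde g\in\mathscr G$ such that $\|\tilde g-g\|\le\varepsilon$, $\operatorname{Var}J_n>0$ under $\tilde g$, and $\Delta_n(\tilde g)>\eta$. Then the step $g\mapsto\tilde g$ can be iterated so as to converge in $L_1$ to a density for which the CLT fails.*

*Proof.* This is a gliding hump argument. Samples from $f$ and $g$ can be coupled to coincide with probability at least $1-n\|f-g\|$. When they coincide, the two errors differ by at most $\|f-g\|$, and both errors always lie in $[0,2]$. So, for fixed $n$, the conditions $\operatorname{Var}J_n>0$ and $\Delta_n>\eta$ define an open set of densities. Choose each new step so small that the limit remains in all the open sets obtained earlier. ∎

**Proof of Theorem 1.** Passing to subsequences, assume $nh^{d+2}\to\gamma$. Let $x$ be a point of differentiability in the mean with $f(x)>0$. For the cell $A$ containing $x$, we have $\lambda\sim nh^df(x)\to\infty$ and
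$$\frac{Y-\lambda}{\sqrt\lambda}\xrightarrow{\ \mathscr L\ }w(x)\cdot U,\qquad w(x)=\sqrt{\gamma/f(x)}\,\nabla f(x).$$
The function $G$ of Lemma 3 is $\Psi_{w(x)}-\Psi_{w(x)}(0)$, which is even. Thus $a_A\to0$, and both $v_A/\lambda_A$ and $r_A/\lambda_A$ tend to $V_d(w(x))>0$.

The sum $n^{-1}\sum r_A$ is the $\mu$-integral of the step function $r_A/\lambda_A$. In case (a), Fatou's lemma and (2) therefore give $\liminf s^2/n>0$. Since $\Lambda=o(n)$, Lemma 2 applies. In case (b), (1) and bounded convergence give $\bar a\to0$ and $s^2/n\to\int V_d(w)f$. ∎

**Proof of Theorem 2.** By Lemma 2, it suffices to show that $s^2/(nh^d)\to\infty$. Write the cells as
$$A_i=x_0+h\big(i+\theta_n+[-\tfrac12,\tfrac12)^d\big),\qquad i\in\mathbb Z^d,$$
with $\theta_n$ bounded. Passing to subsequences, assume $\theta_n\to\theta$, $\bar a\to a$ and $(nh^{d+4}/f(x_0))^{1/2}\to\beta\in[0,\infty]$.

Let $Q(y)=y\cdot Hy$ with $H$ symmetric. For fixed $i$, the variable $(Y-\lambda)/\sqrt\lambda$ of the cell $A_i$ converges in law, on the extended line, to $\beta R_i$. Here
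$$R_i=2w\cdot U+Q(U)-\mathrm EQ(U),\qquad w=H(i+\theta).$$
Write $w=(w_1,w')$ and $U=(U_1,U')$. For a small $\varepsilon>0$, let $\mathscr I$ be the set of $i$ with $w_1\ge1/\varepsilon$ and $|w'|\le\varepsilon w_1$. The points $w$ form a translated lattice and $d\ge2$, so
$$\sum_{i\in\mathscr I}w_1^{-2}=\infty. \tag{4}$$

Let $i\in\mathscr I$ and fix $U'$. As a function of $U_1$, $R_i$ has derivative in $[w_1,3w_1]$. It vanishes at a point $u^*=O(\varepsilon)$ satisfying
$$2w_1u^*=-2w'\cdot U'+\mathrm EQ(U)-Q(u^*,U').$$
Taking expectations over $U'$ gives
$$c_i:=2\mathrm P\{R_i<0\}-1=2\mathrm Eu^*=\frac{H_{11}/12+O(\varepsilon)}{w_1}.$$
Since $H_{11}\neq0$, we can fix $\varepsilon$ so that $|c_i|\asymp1/w_1$ on $\mathscr I$.

If $\beta=\infty$, Lemma 3 applies to $A_i$ with $G(z)=c_iz$. Hence
$$\liminf\frac{s^2}{nh^d}\ge f(x_0)\sum_{i\in\mathscr I}(c_i-a)^2 .$$
The series diverges by (4) if $a=0$. If $a\ne0$, it diverges because its terms tend to $a^2$.

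If $\beta<\infty$, the bound on the derivative gives $\mathrm P\{|\beta R_i|\le1\}\ge c_\beta/w_1$. Lemma 4 with $t=2$ yields $\liminf r_{A_i}/\lambda_{A_i}\ge c_\beta'/w_1^2$. The claim follows from (2) and (4). ∎

**Proof of Theorem 3.** Condition (H) implies that $f$ is bounded, so $\Lambda=O(nh)$. Suppose that $nh^3\to\infty$. The cells that are not far have total probability $O(M\ell)$. By (1) and the Cauchy–Schwarz inequality,
$$n\bar a^2\le O(nM^2\ell^2)+2\sum_{A\ \mathrm{far}}v_A .$$
Apply Lemmas 5 and 6, and let $M\to\infty$. This gives
$$\lim_{M\to\infty}\limsup_n\frac1{n\ell}\sum_{A\ \mathrm{far}}v_A=0,\qquad n\bar a^2=o(n\ell). \tag{5}$$

(a) Here $\ell=(nh^3)^{-1/(2m-2)}$ and $h=o(\ell)$. Fix $u\ne0$. On the cell containing $x_l+\ell u$, we have uniformly
$$f'\sim\frac{f^{(k_l)}(x_l)(\ell u)^{k_l-1}}{(k_l-1)!}.$$
If $k_l=m$, then $(Y-\lambda)/\sqrt\lambda$ converges in law to $wU$, where $w$ is the argument of $V_1$ in the definition of $\kappa$. So $v/\lambda\to V_1(w)$. If $k_l<m$, Lemma 3 applies with $F\equiv\frac12$, and $v/\lambda\to0$.

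By bounded convergence, the sum of $v_A/(n\ell)$ over the cells that are not far tends to the expression for $\kappa$ with the integrals restricted to $[-M,M]$. Together with (2) and (5), this shows that $\kappa<\infty$ and $s^2\sim\kappa n\ell$. As $\Lambda=o(n\ell)$, Lemma 2 gives both the variance asymptotics and the CLT.

(b) Here $\ell\asymp h$. Consider the $i$th cell counted from the one containing $x_l$. Taylor's formula shows that $\lambda\sim nhf(x_l)$, and that $(Y-\lambda)/\sqrt\lambda$ converges in law to $\beta_lR_{li}$ on the extended line. Apply Lemma 3 to finitely many such cells and (5) to the rest. It follows that the series defining $W$ converges in $L_2$, and that
$$\frac1{\sqrt{nh}}\sum_Ag_A(\Pi_A)\xrightarrow{\ \mathscr L\ }W,\qquad\frac{s^2}{nh}\to\operatorname{Var}W .$$

If $\gamma=\infty$, every $G_{li}$ is linear, so $W$ is normal. For $i\ge1$, the function $(i-\theta_l+u)^{k_l}$ is increasing and strictly convex on $[0,1]$. Its mean therefore exceeds its median. So $G_{li}$ has nonzero slope, and $\operatorname{Var}W>0$.

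If $\gamma<\infty$, some $\beta_l$ is finite. Then $G_{l0}(z)\to\infty$ as $|z|\to\infty$, so $G_{l0}(Z)$ is nonconstant and bounded below. Hence $\operatorname{Var}W>0$, and $W$ is not normal by Cramér's theorem. In both cases Lemma 2 proves (b).

Finally, every subsequence has a further subsequence along which $nh^3$ and $nh^{2m+1}$ converge in $[0,\infty]$ and the positions of the $x_l$ in their cells converge. Along it, one of Theorem 1, (a) and (b) applies. This proves the equivalence. ∎

**Proof of Theorem 4.** *Sufficiency.* Part (d) follows from Theorem 1. In the other parts $f$ is bounded, so by Lemma 2 it is enough to show that $s^2/(nh)\to\infty$. Constants may now depend on $f$.

(a) At a Lebesgue point where $f>0$, the cell containing the point satisfies $\mathrm E|Y-\lambda|=o(\lambda)$. Use Lemma 4 with $t=\varepsilon\sqrt\lambda$. Since $\Lambda=O(\log n)$, we can fix $\varepsilon$ so small that $r/\lambda\ge cn^{-1/2}$ eventually, at every such point. Fatou's lemma gives $s^2\ge c\sqrt n$ for large $n$.

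(b) Take an interval on which $f$ is Hölder of order $\nu$ and bounded away from zero. In each cell inside it, $f$ attains its average. Within distance $c(nh)^{-1/(2\nu)}$ of such a point, $|nhf-\lambda|\le\sqrt\lambda$. Lemma 4 with $t=1$ gives
$$s^2\ge cn\min\{1,(nh)^{-1/\nu}h^{-2}\}=c\,nh\min\{h^{-1},(nh^{1+3\nu})^{-1/\nu}\}.$$

(c) A density with a Lipschitz derivative tends to zero at infinity, so it has a maximum at some $x_0$. For fixed $M$, each of the $M$ cells nearest to $x_0$ satisfies $|Y-\lambda|=O(nh^3)=o(\sqrt\lambda)$. Lemma 4 gives $\liminf s^2/(nh)\ge cM$, and $M$ is arbitrary.

*Necessity.* We restrict $n$ to a subsequence that violates the condition, and apply Lemma 8. In each case $\eta$ comes from Lemma 7, with a constant $K_0$ that does not depend on $g$ or $\varepsilon$. The cell required by Lemma 7 is called the flat cell.

(a) Let $nh/\log n\to\infty$. Let $\mathscr G$ consist of the densities on $[0,1]$ with values in $[\frac12,\frac32]$. Given $g\in\mathscr G$, first replace it by $(1-\varepsilon)g+\varepsilon$ on $[0,1]$. Next, replace this function by its average on each cell contained in $[0,1]$. Keep one of these cells as the flat cell. On each of the others, add $\varepsilon/2$ on the left half and subtract $\varepsilon/2$ on the right half.

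The result $\tilde g$ lies in $\mathscr G$, and $\|\tilde g-g\|\le2\varepsilon$ for large $n$. On a perturbed cell, $\varphi$ is constant on $[\lambda-\varepsilon nh/2,\lambda+\varepsilon nh/2]$. By (1) and Bernstein's inequality,
$$v\le C\lambda e^{-c\varepsilon^2nh}\le\lambda/n$$
for large $n$. At most three other cells have positive probability. Hence $\sum v_A\le5nh$, while the flat cell has $Y=\lambda\ge nh/2$. Lemmas 7 and 8 give a bounded counterexample.

(b) Let $nh^{1+3\nu}\ge c_0>0$. Write $[g]$ for the Hölder seminorm of order $\nu$ on $[0,1]$. Let $\mathscr G$ consist of the densities on $[0,1]$ with $[g]\le\frac12$. This set is closed in $L_1$, and its members take values in $[\frac12,\frac32]$.

After an arbitrarily small change, we may assume that $g$ is Lipschitz, that $[g]<\frac12$, and that $g$ is constant on some interval $[0,\rho]$. To achieve this, extend $g$ by its endpoint values and convolve it with a smooth density supported in $[\rho,2\rho]$. Then multiply by $1-\rho$ and add a normalizing constant.

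Choose the flat cell inside $[0,\rho]$. On any other cell contained in $[0,1]$, with centre $x$, write $g(x\pm h/2)=y\pm\delta$. For $0\le u\le h/2$ define
$$\tilde g(x\pm u)=y\pm\operatorname{sgn}(\delta)\min\{bu^\nu,\ |\delta|+b(h/2-u)^\nu\},$$
where $\operatorname{sgn}0=1$, and $b=\frac12$ if $\nu=1$, $b=\frac1{10}$ if $\nu<1$. Elsewhere put $\tilde g=g$. For small $h$ we have $|\delta|\le b(h/2)^\nu$. So $\tilde g$ agrees with $g$ at the grid points, and $|\tilde g-g|=O(h^\nu)$.

If $\nu=1$, the new slopes are $\pm\frac12$, so $[\tilde g]\le\frac12$. If $\nu<1$, the seminorm on each cell is at most $2b$ for small $h$. Passing through grid points then gives, for two points at distance $t$, an increment of at most
$$4b\min(h,t)^\nu+\min\{[g]t^\nu,\operatorname{Lip}(g)\,t\}.$$
Considering $t\ge\sqrt h$ and $t<\sqrt h$ separately shows that $[\tilde g]\le\frac12$ for small $h$. After adding a normalizing constant of order $h^\nu$, we have $\tilde g\in\mathscr G$.

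On a modified cell, $Y$ is symmetric about $\lambda$, and $|Y-\lambda|\ge bnh\min(u,h/2-u)^\nu$. Therefore
$$|\varphi'(t)|\le\mathrm P\{|Y-\lambda|\le|t-\lambda|\}\le\frac4h\Big(\frac{|t-\lambda|}{bnh}\Big)^{1/\nu}.$$
By (1), $v\le C_\nu\lambda h^{-2}(nh)^{-1/\nu}$. Adding the at most three unmodified cells gives
$$\sum v_A\le\big(5+C_\nu c_0^{-1/\nu}\big)nh .$$
Lemmas 7 and 8 now apply.

(c) If $nh^5$ has a limit point in $(0,\infty)$, the normal density is a counterexample by Theorem 3. So let $nh^5\to\infty$. Let $\mathscr G$ consist of the even $C^2$ densities $g$ with the following properties:

- $g'<0$ on $(0,\infty)$;
- $g$ is proportional to $e^{-x^2/2}$ for large $|x|$;
- $g(x)=g(0)-qx^2$ near $0$, for some $q>0$;
- $\max\{10q,\sup|g''|\}<L_0$.

The constant $L_0$ is fixed so that $\mathscr G$ is nonempty. Every $g\in\mathscr G$ satisfies (H) with $m=2$.

Take a smooth even function $\chi$ with values in $[1/n,1]$ and $|\chi'|\le2$, equal to $1/n$ on $[-1,1]$ and to $1$ off $[-2,2]$. Define $\hat g$ by
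$$\hat g'(x)=\chi(x/h)g'(x),\qquad \hat g=g\ \text{ off }[-2h,2h].$$
For small $h$, we have $|\hat g''|\le10q$ and $|\hat g-g|\le4qh^2$ on $[-2h,2h]$. Thus $\tilde g=\hat g/\int\hat g$ belongs to $\mathscr G$ for large $n$, and it tends to $g$ in $L_1$.

The flat cell is the one containing $0$. It satisfies $\lambda\sim nhg(0)\sim\Lambda$ and $|Y-\lambda|=o(1)$. On cells at distance at least $2h$ from $0$, the ratio $\tilde g/g$ is a constant tending to one. Hence $B_A$ for $\tilde g$ is at most an absolute multiple of $B_A$ for $g$. At most six cells remain. Lemmas 5 and 6, with $M=2$ and $\tau=0$, give
$$\sum v_A\le Cg(0)nh$$
for large $n$, with $C$ absolute. Lemmas 7 and 8 apply. The limit has distributional second derivative bounded by $L_0$, so it has a Lipschitz derivative.

(d) Let $nh^3\to\infty$. Let $\mathscr G$ consist of the compactly supported $C^\infty$ densities with $g'\ne0$ almost everywhere on $\{g>0\}$.

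At the $k$th step, choose three consecutive cells to the right of both the point $k$ and the support of $g$. Choose $\psi\in\mathscr G$ supported in these cells, giving mass at least $1/3$ to the middle cell and oscillating there by at most $1/n$. Put
$$\tilde g=(1-\varepsilon)g+\varepsilon\psi\in\mathscr G .$$

At a point where $g>0$ and $g'\ne0$, Lemma 3 applies with $F\equiv\frac12$. By bounded convergence, the cells meeting $\{g>0\}$ contribute $o(n)$ to $\sum v_A$. For large $n$ we therefore have $\sum v_A\le2n\varepsilon$ and $p^*\le\varepsilon$. The middle cell is the flat cell, with $\lambda\ge n\varepsilon/3$ and $|Y-\lambda|\le h$. Lemma 7 applies with $K_0=6$ whenever $\varepsilon\le\eta$.

On any bounded interval, the successive densities in Lemma 8 are eventually constant multiples of one smooth function. Their limit is therefore infinitely differentiable, and the CLT fails for it. ∎
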